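\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thr}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem*{mainthr}{Main Theorem}

\newcommand\N{\mathbb{N}}
\newcommand\IS{\Sigma^\infty}
\newcommand\K{\mathbf{K}}
\newcommand\D{\mathbf{D}}
\newcommand\I{\mathbf{I}}
\newcommand\E{\mathbf{E}}
\newcommand\m{\mathbf{m}}
\newcommand\U{\mathcal{U}}
\newcommand\ch{\mathcal{H}}

\title{Orbits Without Outliers and the Oracles That Compute Their Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Epstein proved that aperiodic dynamics over infinite sequences produce outliers almost surely, provided they have finite information with the halting sequence. We determine for which oracles ``almost surely'' can be improved to ``on every infinite orbit'', with randomness deficiency measured against the uniform measure. An oracle computes a measure-preserving homeomorphism with no periodic points and an orbit of bounded deficiency exactly when it computes a diagonally noncomputable function. It computes one with an orbit violating Epstein's rate exactly when it is not c.e.\ traceable. If periodic points are allowed, it computes a map with an infinite orbit of bounded deficiency exactly when it is not $K$-trivial. We also construct an infinite orbit of bounded deficiency such that the map and each state, taken separately, satisfy the inequality of the Independence Postulate.
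\end{abstract}

\section{Introduction}

A state $\beta$ of the Cantor space $\IS$ is an outlier for a computable probability $\mu$ when its randomness deficiency $\D(\beta|\mu)$ is large. Consider a starting probability $\lambda$ and a continuous map $\delta:\IS\to\IS$ for which $\lambda$-almost every orbit is infinite. Theorem 4 of \cite{Epstein22b} assumes that the pair $(\lambda,\delta)$ has finite information with the halting sequence $\ch$. It concludes that $\lambda$-almost every orbit obeys the following bound, for a constant $d$ and a number $s$ depending on the orbit:
\begin{equation}
\label{eq:rate}
\text{for all $n<m$, at least $2^n$ of the first $2^m$ states have }\D(\cdot|\mu)>m-n-d\log m-s.
\end{equation}

A deterministic system has one starting state, and it need not be typical. We ask how far the theorem extends to all starting states. We answer this in terms of the oracle $X$ needed to compute $\delta$. Information with $\ch$ turns out not to be the dividing line. Call a map \emph{almost aperiodic} if $\mu$-almost every orbit is infinite.

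\begin{mainthr}
Let $X$ be an oracle and let $\mu$ be the uniform measure. All maps are total.
\begin{enumerate}
\item Deficiency is unbounded on every infinite orbit of every almost aperiodic $X$-computable map if and only if $X$ computes no diagonally noncomputable (DNC) function.
\item Bound \eqref{eq:rate} holds on every infinite orbit of every almost aperiodic $X$-computable map if and only if $X$ is c.e.\ traceable.
\item Deficiency is unbounded on every infinite orbit of every $X$-computable map if and only if $X$ is $K$-trivial. In that case \eqref{eq:rate} holds on all these orbits.
\end{enumerate}
The counterexamples are measure-preserving homeomorphisms. In parts 1 and 2 they have no periodic points. The ``if'' directions hold for every computable $\mu$.
\end{mainthr}

The main work is in the counterexamples, Theorems \ref{thr:dnc}, \ref{thr:trace} and \ref{thr:triv}. Theorem \ref{thr:every} shows that no other oracles compute such examples.

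Almost every oracle has finite information with $\ch$ and computes a DNC function. For these oracles, Theorem \ref{thr:dnc} shows that the exceptional null set in \cite{Epstein22b} can be very large. Given any computable nondecreasing unbounded $h$, the orbits with deficiency at most $1$ throughout can carry a probability giving each long string $x$ mass at most $h(|x|)2^{-|x|}$. By Epstein's theorem, $h$ cannot be replaced by a constant. Section \ref{sec:ip} gives a second limit: the hypothesis on the pair $(\lambda,\delta)$ cannot be replaced by the same hypothesis on $\lambda$ and on $\delta$ separately.

Outliers were shown to occur in sampling methods in \cite{Epstein21}, in ergodic dynamics in \cite{Epstein22a}, and later in sequences of reals and in flows \cite{Epstein23a,Epstein23b}. Those results are probabilistic or assume finite information with $\ch$. Barmpalias and Wang \cite{BW} proved that no weakly $2$-random sequence computes an infinite list of distinct sequences of bounded deficiency; see also \cite{BP}. In contrast, every such sequence computes a map that has such a list as an orbit.

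Our three classes of oracles are known from the study of lowness. Every Martin-L\"of random sequence is Kurtz, Schnorr, or Martin-L\"of random relative to $X$ exactly when $X$ computes no DNC function \cite{GM}, is c.e.\ traceable \cite{KNS}, or is $K$-trivial \cite{Nies}, respectively. These theorems are the model for ours, but their counterexamples are single random points. We need infinitely many distinct points, with one bound on their deficiencies, produced by iterating one total map. The closest relative of part 3 is the theorem of Day and Miller \cite{DM} that each oracle which is not $K$-trivial computes $\ch$ when joined with a suitable incomplete random sequence.

The constructions have two steps. Section \ref{sec:sets} gives an infinite computable family of periodic maps such that any set of positive measure contains many complete cycles of all but boundedly many of them. Section \ref{sec:towers} stacks such maps into one homeomorphism. The oracle never has to find the states of low deficiency. It only has to avoid a bounded list of bad maps at each stage.

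\section{Conventions}
\label{sec:conv}

Logarithms are binary. A string $x$ has length $|x|$ and is identified with the cylinder of its infinite extensions. The uniform measure is $\U$, and $\U(Q|x)=2^{|x|}\U(Q\cap x)$. We write $\K$ for prefix complexity, $\K^X$ for its version with oracle $X$, and $\m$ for the universal discrete semimeasure. For a computable probability $\mu$,
$$\D(\alpha|\mu)=\sup_{x\sqsubset\alpha}\big(-\log\mu(x)-\K(x|\langle\mu\rangle)\big).$$
Put $\D(\alpha)=\D(\alpha|\U)$ and $P_k=\{\alpha:\D(\alpha)\le k\}$.

A set is \emph{effectively open} if it is the union of a computably enumerable (c.e.) family of cylinders. Its complement is \emph{effectively closed}. The uniform measure of an effectively closed set can be approximated from above, given its index. The sets $P_k$ are effectively closed, uniformly in $k$, and $\U(P_k)\ge 1-2^{-k}$ by the Kraft inequality.

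A \emph{map} is a total continuous function $\delta:\IS\to\IS$. It is $X$-computable if one machine with oracle $X$ transforms every $\alpha$ into $\delta\alpha$. By compactness, $X$ then computes the preimage of any clopen set as a finite list of cylinders. The \emph{orbit} of $\alpha$ is $\alpha,\delta\alpha,\delta^2\alpha,\dots$, and it is \emph{infinite} if these states are distinct. We call a map \emph{reversible} if it is a homeomorphism preserving $\U$. An \emph{order} is a computable nondecreasing unbounded function $\N\to\N$.

Let $\varphi_e$ be the $e$th partial computable function. A total function $g$ is \emph{DNC} if $g(e)\neq\varphi_e(e)$ whenever the latter is defined. A \emph{trace} of $g$ with bound $c$ is a uniformly c.e.\ sequence of sets $S_n\ni g(n)$ with $|S_n|\le c(n)$. An oracle $X$ is \emph{c.e.\ traceable} if there is a computable $c$ such that every total $X$-computable function has a trace with bound $c$. One can then take $c(n)=n+1$ \cite{TZ}. An oracle $X$ is \emph{$K$-trivial} if its $n$-bit prefixes have complexity at most $\K(n)+O(1)$. By a theorem of Hirschfeldt and Nies \cite{Nies}, this holds if and only if $\K(x)\le\K^X(x)+O(1)$ for all strings $x$.

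\section{Sets of Positive Measure}
\label{sec:sets}

In Sections \ref{sec:sets}--\ref{sec:without}, $N$ ranges over $2,4,8,\dots$. Let $G$ be the free product of cyclic groups $\langle s_{f,N}\rangle$ of order $N$, one for each $f\in\N$ and each $N$. The \emph{branch} $G_{f,N}$ consists of the elements whose reduced word begins with a nontrivial power of $s_{f,N}$. We use two facts. Different branches are disjoint, and each coset $\langle s_{f,N}\rangle v$ has exactly one element outside $G_{f,N}$.

A \emph{site} is a pair $(j,v)\in\N\times G$, and $j$ is its \emph{row}. Number the sites computably so that site number $i$ has row at most $i$. This identifies $\IS$ with the assignments of bits to sites, and the first $\ell$ bits lie in rows below $\ell$. Given $f,N,\ell$, write $s=s_{f,N}$ and define a reversible map $\sigma=\sigma_{f,N,\ell}$ by
$$(\sigma y)(j,v)=\begin{cases}y(j,v)&\text{if }j<\ell,\\ y(j,sv)&\text{if }j\ge\ell.\end{cases}$$
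Then $\sigma^N$ is the identity.

The next lemma is a relative of Kesten's spectral bound \cite{Kesten} and of the correlation and entropy inequalities for factors of i.i.d.\ processes on trees \cite{Bowen,BSV,GH}. We need it uniformly in $\ell$, so we prove it directly. The weights $\phi$ in the proof are a form of the Shapley decomposition of variance \cite{Owen}.

\begin{lmm}
\label{lmm:rec}
Fix a measurable $Q\subseteq\IS$, a number $N$, and $\theta>0$. There are at most $N^4/(4\theta^2)$ numbers $f$ such that, for some $\ell$,
$$\U\Big(\bigcap_{t<N}\sigma_{f,N,\ell}^{-t}Q\Big)<\U(Q)^N-\theta.$$
\end{lmm}

\begin{proof}
Let $g$ be the indicator of a clopen set that differs from $Q$ on measure at most $\theta/(4N)$. For $f,\ell$ as in the statement, the functions $g_t=g\circ\sigma^t$ satisfy
\begin{equation}
\label{eq:loss}
\E\prod_{t<N}g_t<(\E g)^N-\theta/2.
\end{equation}

Give the sites independent uniform labels in $[0,1]$, independent of the bits. Order the sites by row, and within a row by label. For a function $\psi$ of finitely many bits and a site $i$, put
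$$\Delta_i\psi=\E[\psi\mid\text{labels, bits up to and including }i]-\E[\psi\mid\text{labels, bits before }i].$$
This vanishes unless $\psi$ depends on $i$. Given the labels, the $\Delta_i\psi$ are the differences of a finite martingale. So the numbers $\phi(i)=\E(\Delta_ig)^2$ sum to the variance of $g$, which is at most $1/4$. They do not depend on $f$ or $\ell$. Let $a_f$ be the sum of $\phi$ over $\N\times G_{f,N}$. The branches are disjoint, so $\sum_fa_f\le1/4$.

Fix $f,\ell$. Reveal the bits in order and follow the product of the $N$ conditional expectations of the $g_t$. Once the rows below $\ell$ are revealed, these conditional expectations coincide, because $\sigma$ only permutes unrevealed sites. By Jensen's inequality their product then has mean at least $(\E g)^N$. At the end the product is $\prod_tg_t$.

On $[0,1]^N$, the function $\prod_tx_t$ has pure second derivatives $0$ and mixed second derivatives in $[0,1]$. So revealing site $i$ changes the product by a linear term of mean zero, plus a remainder of absolute value at most $\sum_{t<t'}|\Delta_ig_t|\,|\Delta_ig_{t'}|$. Permuting sites within rows preserves the joint law of bits and labels. Hence $\E(\Delta_{(j,v)}g_t)^2=\phi(j,s^{-t}v)$ for $j\ge\ell$. By the Cauchy--Schwarz inequality,
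$$\E\prod_{t<N}g_t\ \ge\ (\E g)^N-\sum_{t<t'<N}\ \sum_{j\ge\ell,\,v\in G}\sqrt{\phi(j,s^{-t}v)\,\phi(j,s^{-t'}v)}.$$
The elements $s^{-t}v$ and $s^{-t'}v$ are distinct members of one coset, so at least one of them lies in $G_{f,N}$. Split the inner sum according to whether the first does. By Cauchy--Schwarz again, each part is at most $\sqrt{a_f/4}$. So the total subtracted is at most $N^2\sqrt{a_f}/2$.

Thus \eqref{eq:loss} forces $a_f>\theta^2/N^4$, which holds for at most $N^4/(4\theta^2)$ numbers $f$.
\end{proof}

We now change $\sigma$ on a small set so that all its cycles have length exactly $N$. Call a row $j$ with $\ell\le j<\ell+\ell2^N$ \emph{pointed} if exactly one of the bits $y(j,s^t)$, $t<N$, equals $1$. Let $W$ be the set of $y$ with no pointed row. It is clopen and $\sigma$-invariant, and
$$\U(W)=(1-N2^{-N})^{\ell2^N}\le2^{-\ell}.$$
The \emph{counter} is the number written in the first $\log N$ sites of row $\ell+\ell2^N$. Let $\pi=\pi_{f,N,\ell}$ equal $\sigma$ outside $W$, and on $W$ let it add $1$ to the counter modulo $N$. Let $F=F_{f,N,\ell}$ consist of the $y\in W$ with counter $0$, together with the $y\notin W$ whose first pointed row $j$ has $y(j,s^0)=1$.

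The map $\pi$ is computable and reversible, and $\pi^N$ is the identity. The clopen sets $\pi^tF$, $t<N$, partition $\IS$. The map $\pi$ neither reads nor changes the first $\ell$ bits, and $F$ does not depend on them. Define the \emph{core} of a set $Q$ by
$$Q[f,N,\ell]=F\cap\bigcap_{t<N}\pi^{-t}Q.$$
It is a subset of $Q$. If $Q$ is effectively closed then so is its core, uniformly in all parameters.

\begin{thr}
\label{thr:core}
Fix $N$, a measurable set $Q$, and a string $u$ with $\U(Q|u)\ge\eta>0$. For all but at most $|u|+5N^4\eta^{-2N}$ numbers $f$,
$$\U\big(Q[f,N,\ell]\,\big|\,u\big)\ge\frac{\eta^N}{2N}\qquad\text{for every }\ell\ge f.$$
\end{thr}

\begin{proof}
Let $Q'$ be the set of $y$ that lie in $Q$ after their first $|u|$ bits are overwritten by $u$. Then $\U(Q')\ge\eta$. Discard the numbers $f<|u|$. Discard those with $2^{-f}>\eta^N/4$, of which there are at most $3+N\log(1/\eta)\le N^4\eta^{-2N}$. Finally discard the at most $4N^4\eta^{-2N}$ exceptions of Lemma \ref{lmm:rec} for $Q'$ and $\theta=\eta^N/4$.

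Take any remaining $f$ and any $\ell\ge f$. Since $\pi=\sigma$ outside the invariant set $W$,
$$\U\Big(\bigcap_{t<N}\pi^{-t}Q'\Big)\ge\eta^N-\theta-2^{-\ell}\ge\eta^N/2.$$
This intersection is $\pi$-invariant, so exactly $1/N$ of its measure lies in $F$. As $\ell\ge|u|$, we have $\U(Q[f,N,\ell]\,|\,u)=\U(Q'[f,N,\ell])$.
\end{proof}

\section{Towers}
\label{sec:towers}

We combine the maps $\pi$ by cutting and stacking. A \emph{schedule} is a finite or infinite sequence of \emph{moves} $(f_1,N_1),(f_2,N_2),\dots$ with $f_1<f_2<\cdots$. It determines computable reversible maps $T_n$, clopen \emph{bases} $B_n$, and heights $L_n=N_1\cdots N_n$. At each stage $T_n^{L_n}$ is the identity, and the \emph{levels} $T_n^tB_n$, $t<L_n$, partition $\IS$. The \emph{$n$-column} over $y\in B_n$ is the list $y,T_ny,\dots,T_n^{L_n-1}y$.

Start with the identity $T_0$ and $B_0=\IS$. Suppose stage $n$ is complete and the next move is $(f,N)$. Compute the least $\ell\ge f$ such that the first $\ell$ bits of $y$ determine both the first $f$ bits of $T_n^{-1}y$ and whether $y\in B_n$. Then $\pi=\pi_{f,N,\ell}$ preserves $B_n$. Let $\rho$ equal $\pi$ on $B_n$ and the identity elsewhere. Put
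$$T_{n+1}=\rho\circ T_n,\qquad B_{n+1}=B_n\cap F_{f,N,\ell}.$$
A point climbs its $n$-column as before, and $\pi$ is applied when it returns to $B_n$. That is,
\begin{equation}
\label{eq:stack}
T_{n+1}^{\,aL_n+t}y=T_n^t\pi^ay\qquad(y\in B_n,\ a\ge0,\ 0\le t<L_n).
\end{equation}
The sets $\pi^aB_{n+1}$, $a<N$, partition $B_n$, so stage $n+1$ has the required properties.

For $R\subseteq B_n$ we write $R\langle f,N\rangle$ for the core $R[f,N,\ell]$ with this value of $\ell$. The earlier moves will be clear from context. Note that $R\langle f,N\rangle\subseteq R\cap B_{n+1}$.

The \emph{map of the schedule} is $\delta=\lim_nT_n$, or the last $T_n$ if the schedule is finite.

\begin{lmm}
\label{lmm:tower}
Every schedule has the following properties.
\begin{enumerate}
\item[(a)] Its map $\delta$ exists and is reversible. The first $r$ bits of $\delta y$ and of $\delta^{-1}y$ can be computed from $y$ and the list of moves with $f<r$.
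\item[(b)] The $\delta$-orbit of any $y\in B_n$ begins with the $n$-column over $y$. If the schedule is infinite, $\delta$ has no periodic points.
\item[(c)] If the $n$-columns over $R\subseteq B_n$ lie in a set $P$, then so do the $(n+1)$-columns over $R\langle f_{n+1},N_{n+1}\rangle$.
\end{enumerate}
\end{lmm}

\begin{proof}
(a) The map $\rho$ preserves the first $\ell$ bits. So $T_{n+1}y$ and $T_ny$ share their first $f_{n+1}$ bits. By the choice of $\ell$, so do $T_{n+1}^{-1}y=T_n^{-1}\rho^{-1}y$ and $T_n^{-1}y$. Thus $T_n$ and $T_n^{-1}$ converge uniformly, their limits are mutually inverse, and moves with $f\ge r$ do not affect the first $r$ bits. The preimage of a cylinder under $\delta$ equals its preimage under some $T_n$, so $\delta$ preserves $\U$.

(b) Every $\rho$ used after stage $n$ preserves $B_n$ and is the identity outside it. So $\delta$ agrees with $T_n$ outside the top level $T_n^{L_n-1}B_n$, and it sends the top level into the closed set $B_n$. This gives the first claim. It also shows that any period of $\delta$ is divisible by $L_n\ge2^n$, for every $n$.

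(c) By \eqref{eq:stack}, the $(n+1)$-column over $y$ is made of the $n$-columns over the points $\pi^ay$. If $y$ is in the core, these points are all in $R$.
\end{proof}

\section{Dynamics Without Outliers}
\label{sec:without}

\subsection{Diagonally Noncomputable Oracles}

The following property of DNC functions is known \cite{Jockusch,KMS}.

\begin{lmm}
\label{lmm:avoid}
Given a DNC function $g$, an index of a c.e.\ set $S\subseteq\N$, and a positive integer $b\ge|S|$, one can compute a number outside $S$.
\end{lmm}

\begin{proof}
Identify $\N$ with $\N^b$. Let program $e_i$ ignore its input and output the $i$th coordinate of the $i$th element enumerated into $S$. The tuple $(g(e_1),\dots,g(e_b))$ differs from every element of $S$.
\end{proof}

\begin{thr}
\label{thr:dnc}
Suppose $X$ computes a DNC function. Let $P$ be effectively closed with $\U(P)>0$, and let $h$ be an order. There are an $X$-computable reversible map $\delta$ with no periodic points and a probability $\lambda$ such that $\lambda$-almost every orbit is contained in $P$, and $\lambda(x)\le h(|x|)2^{-|x|}$ for all sufficiently long $x$.
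\end{thr}

\begin{proof}
Fix a rational $\eta_0$ with $0<\eta_0\le\U(P)$, and put $\eta_{n+1}=\eta_n^2/8$. Compute $0=r_0<r_1<\cdots$ such that $h(r_n)\ge1/(\eta_1\cdots\eta_{n+1})$ for $n\ge1$. We build an infinite schedule of moves $(f_n,2)$, together with the effectively closed sets
$$R_0=P,\qquad R_{n+1}=R_n\langle f_{n+1},2\rangle.$$

Put $f_0=0$ and suppose $f_1,\dots,f_n$ are known. For each string $u$ of length $r_n$, enumerate the numbers $f>f_n$ with
$$\U\big(R_n\langle f,2\rangle\,\big|\,u\big)<2\eta_{n+1},$$
stopping if $\lceil r_n+80\eta_n^{-4}\rceil$ of them have appeared. Take the union of these lists and add $0,\dots,f_n$. The result is a c.e.\ set whose index and size bound are computable from $f_1,\dots,f_n$. Use Lemma \ref{lmm:avoid} to choose $f_{n+1}$ outside it. The schedule is $X$-computable. By Lemma \ref{lmm:tower}, its map $\delta$ is $X$-computable and reversible and has no periodic points.

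Call a string $u$ of length $r_n$ \emph{heavy} if $\U(R_n|u)\ge\eta_n$. The empty string is heavy. If $u$ is heavy, Theorem \ref{thr:core} shows that stopping its enumeration omitted nothing. Hence $\U(R_{n+1}|u)\ge2\eta_{n+1}$. It follows that at least an $\eta_{n+1}$ fraction of the extensions of $u$ of length $r_{n+1}$ are heavy.

Define $\lambda$ by giving mass $1$ to the empty string and dividing the mass of each heavy string equally among its heavy extensions of the next length. A string of length $r_n$ receives at most $2^{-r_n}/(\eta_1\cdots\eta_n)$. So for $n\ge1$ and $r_n\le|x|\le r_{n+1}$,
$$\lambda(x)\le\frac{2^{-|x|}}{\eta_1\cdots\eta_{n+1}}\le h(|x|)2^{-|x|}.$$

For $\lambda$-almost every $\alpha$ and all $n$, the prefix of $\alpha$ of length $r_n$ is heavy, so its cylinder meets $R_n$. The sets $R_n$ are closed and decreasing, so $\alpha$ lies in all of them. By Lemma \ref{lmm:tower}(c) and induction, the $n$-columns over $R_n$ lie in $P$. By Lemma \ref{lmm:tower}(b), so does the whole orbit of $\alpha$.
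\end{proof}

No computability is claimed for $\lambda$. Take $P=P_1$ and $h(r)=r$. By the mass distribution principle, the starting states whose orbits never exceed deficiency $1$ then form a set of Hausdorff dimension $1$.

\subsection{Oracles That Are Not Traceable}

An oracle that is not c.e.\ traceable avoids the bad moves infinitely often, though it may not know when. This is enough to defeat any given computable rate.

\begin{thr}
\label{thr:trace}
Suppose $X$ is not c.e.\ traceable, and let $h$ be an order. There are an $X$-computable reversible map $\delta$ with no periodic points and a state $\alpha$ such that, for infinitely many $m$,
$$\max_{t<2^m}\D(\delta^t\alpha)\le h(m).$$
\end{thr}

\begin{proof}
We first fix computable parameters. Put $L_0=q_0=1$. Given $L_n$ and $q_n$, choose $k_n$ with $L_n2^{-k_n}\le q_n/2$. Then choose a power of two $N=N_{n+1}>2^n$ with $h(\log N)\ge k_n$, and put
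$$L_{n+1}=NL_n,\qquad\eta_n=\frac{q_n}{2L_n},\qquad q_{n+1}=\frac{\eta_n^N}{2N},\qquad b_n=\lceil5N^4\eta_n^{-2N}\rceil.$$

For any schedule $(f_1,N_1),\dots,(f_n,N_n)$ and any $A\subseteq\{0,\dots,n-1\}$ we define an effectively closed set $S_n^A$. The set $A$ is a guess at which stages have succeeded. Start with $S_0^\emptyset=\IS$. Let $R_n^A$ be the effectively closed set of $y\in B_n$ whose $n$-column lies in $P_{k_n}$ and meets $S_n^A$. Given the next move, put
$$S_{n+1}^A=S_n^A,\qquad S_{n+1}^{A\cup\{n\}}=S_n^A\cap\bigcup_{t<L_n}T_n^t\big(R_n^A\langle f_{n+1},N_{n+1}\rangle\big).$$

Put $f_0=0$. For each $A$, enumerate the numbers $f>f_n$ with $\U(R_n^A\langle f,N_{n+1}\rangle)<q_{n+1}$, stopping if $b_n$ of them have appeared. Let $\mathrm{Bad}(f_1,\dots,f_n)$ be the union of these lists. It is c.e.\ uniformly in its arguments and has at most $2^nb_n$ elements.

Some $X$-computable function $g$ has no trace with bound $c(n)=\prod_{i<n}2^ib_i$. Use the schedule with $f_n=2^{f_{n-1}}(2g(n)+1)$, and let $\delta$ be its map. By Lemma \ref{lmm:tower}, $\delta$ is $X$-computable and reversible and has no periodic points.

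Call $n$ \emph{lucky} if $f_{n+1}\notin\mathrm{Bad}(f_1,\dots,f_n)$. Suppose only finitely many $n$ were lucky. Starting from a fixed initial part of the schedule and iterating $\mathrm{Bad}$, we could enumerate at most $c(n)$ candidates for $f_n$, including the true one. Since $g(n)$ can be read from the odd part of $f_n$, this would trace $g$. So infinitely many $n$ are lucky.

Write $S_n$ and $R_n$ for the sets obtained when $A$ is the set of lucky numbers below $n$. We claim that $\U(S_n)\ge q_n$. This holds for $n=0$, and it passes to $n+1$ when $n$ is not lucky, since $q_{n+1}\le q_n$.

Let $n$ be lucky. The $n$-columns not contained in $P_{k_n}$ cover measure at most $L_n2^{-k_n}\le q_n/2$. So the $n$-columns over $R_n$ cover measure at least $q_n/2$, which gives $\U(R_n)\ge\eta_n$. By Theorem \ref{thr:core}, the enumeration for this $A$ omitted nothing. Hence $R'=R_n\langle f_{n+1},N_{n+1}\rangle$ has measure at least $q_{n+1}$. Every $n$-column over $R'$ meets $S_n$, and the levels are disjoint. Therefore
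$$\U(S_{n+1})=\sum_{t<L_n}\U(R'\cap T_n^{-t}S_n)\ge\U(R')\ge q_{n+1},$$
which proves the claim.

The sets $S_n$ are closed, nonempty and decreasing, so some $\alpha$ lies in all of them. If $n$ is lucky, then $\alpha=\delta^ty$ for some $t<L_n$ and some $y$ in the set $R'$ above. By Lemma \ref{lmm:tower}, the first $L_{n+1}$ states of the orbit of $y$ lie in $P_{k_n}$. Since $L_{n+1}-t\ge N_{n+1}$, the first $N_{n+1}$ states of the orbit of $\alpha$ have deficiency at most $k_n\le h(\log N_{n+1})$.
\end{proof}

With $h(m)=\lfloor m/2\rfloor$, this orbit violates the case $n=0$ of \eqref{eq:rate} for every choice of $d$ and $s$.

\subsection{Oracles That Are Not $K$-Trivial}

If periodic points are allowed, the oracle can try different moves on different parts of the space. The starting state then selects the moves that succeed. The device of coding weights by independent events is taken from \cite{KMSol}.

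\begin{thr}
\label{thr:triv}
Suppose $X$ is not $K$-trivial, and let $P$ be effectively closed with $\U(P)>0$. Some $X$-computable reversible map has an infinite orbit contained in $P$.
\end{thr}

\begin{proof}
Identify numbers $f$ with triples $(x,k,t)$, where $x$ is a string, $k\ge1$ and $t\in\N$. Give $f$ the \emph{weight} $p_f=2^{-k}$. Let $I$ be the set of triples in which $t$ is the least running time of a $k$-bit program for $x$ with oracle $X$. This set is $X$-computable and has total weight at most $1$. Moreover,
\begin{equation}
\label{eq:cover}
I\setminus J\text{ is infinite for every c.e.\ set $J$ of finite weight.}
\end{equation}
Otherwise we could add finitely many elements to $J$ and get $I\subseteq J$. The function $x\mapsto\sum_{(x,k,t)\in J}2^{-k}$ would be lower semicomputable, summable, and at least $2^{-\K^X(x)}$. The coding theorem would give $\K\le\K^X+O(1)$, so $X$ would be $K$-trivial.

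Delete finitely many elements of $I$ so that its weight is less than $\U(P)$. This preserves \eqref{eq:cover}.

\emph{The map.} Regard states as pairs $(w,y)$, by interleaving. Cut $w$ into consecutive blocks, where block $f$ has length $-\log p_f$. Let $C_f$ be the event that block $f$ is all zeros. These events are independent and have probabilities $p_f$. Put $I_w=\{f\in I:w\in C_f\}$. For $A\subseteq\N$, let $\delta_A$ be the map of the schedule with moves $(f,2)$, $f\in A$. Define
$$\delta(w,y)=(w,\delta_{I_w}y).$$
By Lemma \ref{lmm:tower}(a) and Fubini's theorem, $\delta$ is $X$-computable and reversible.

For finite $A$, define a set $R_A$ of pairs as follows. Its section at $w$ is obtained from the section of $P$ at $w$ by taking successive cores along the schedule of $A$. The set $R_A$ is effectively closed, uniformly in $A$. Call $A$ \emph{viable} if $\{(w,y)\in R_A:I_w=A\}$ has positive measure. The empty set is viable, because the weight of $I$ is less than $\U(P)$.

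\emph{Extending a viable set.} Let $A$ be viable. We find a larger number $f$ such that $A\cup\{f\}$ is viable. There are rationals $\gamma,\eta>0$ and a set $\Gamma$ with $\U(\Gamma)\ge\gamma$ such that, for every $w\in\Gamma$, we have $I_w=A$ and the section of $R_A$ at $w$ has measure at least $\eta$. Put $\theta=\gamma\eta^2/16$. Choose $M$ above all elements of $A$ so that $I\cap[M,\infty)$ has weight less than $\theta$. The set $O=\{w:I_w\cap[0,M)=A\}$ is clopen and contains $\Gamma$. Consider the c.e.\ set
$$J=\Big\{f\ge M:\ \U\{(w,y)\in R_{A\cup\{f\}}:w\in O\cap C_f\}<\theta p_f\Big\}.$$

We show that $J$ has finite weight. For $f\ge M$, let $\Gamma_f$ be the set of $w\in\Gamma$ at which the section of $R_{A\cup\{f\}}$ has measure less than $\eta^2/4$. By Theorem \ref{thr:core}, each $w$ lies in at most $80\eta^{-4}$ of these sets, so $\sum_f\U(\Gamma_f)<\infty$. Thus the numbers $f$ with $\U(\Gamma_f)>\gamma p_f/4$ have finite total weight.

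Next, the functions $1_{C_f}-p_f$ are orthogonal, with squared norms at most $p_f$. Bessel's inequality gives
$$\sum_f\frac{\big(\U(\Gamma\cap C_f)-p_f\,\U(\Gamma)\big)^2}{p_f}\le1.$$
So the numbers $f$ with $\U(\Gamma\cap C_f)<\gamma p_f/2$ also have finite total weight. For every other $f\ge M$, the set $(\Gamma\cap C_f)\setminus\Gamma_f$ has measure at least $\gamma p_f/4$, and the sections over it have measure at least $\eta^2/4$. Such an $f$ is not in $J$. Hence $J$ has finite weight.

By \eqref{eq:cover} there is $f\in I\setminus J$ with $f\ge M$. By independence, the $w\in C_f$ that also lie in $C_{f'}$ for some other $f'\in I\cap[M,\infty)$ have measure less than $\theta p_f$. All remaining $w\in O\cap C_f$ have $I_w=A\cup\{f\}$. Since $f\notin J$, the set $A\cup\{f\}$ is viable.

\emph{The orbit.} We obtain $f_1<f_2<\cdots$ such that every $A_n=\{f_1,\dots,f_n\}$ is viable. The closed sets $\{(w,y)\in R_{A_n}:I_w\cap[0,f_n]=A_n\}$ are nonempty and decreasing. Let $(w,y)$ lie in all of them. Then $I_w=\{f_1,f_2,\dots\}$. By Lemma \ref{lmm:tower}(b) and (c), the orbit of $y$ under $\delta_{I_w}$ is infinite and stays in the section of $P$ at $w$.
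\end{proof}

\section{Outliers on Every Infinite Orbit}
\label{sec:every}

We now show that the hypotheses on $X$ in the last three theorems are necessary. As in \cite{Epstein22a,BW}, outliers come from a hitting set of small measure. We select it with a potential function, in the manner of online set cover \cite{AAABN}.

\begin{lmm}
\label{lmm:hit}
Let $\delta$ be an $X$-computable map and $\mu$ a computable probability. There are sets $V_k$, $k\ge1$, uniformly effectively open relative to $X$, such that $\mu(V_k)<7\cdot2^{-k}$ and every infinite orbit has one of its first $k2^k$ states in $V_k$. If $\mu$-almost every orbit is infinite, the $V_k$ can be taken to be clopen, with finite descriptions computable from $X$.
\end{lmm}

\begin{proof}
Put $L=k2^k$. Consider the cylinders $C$ with $C\cap\delta^{-t}C=\emptyset$ for $0<t<L$. This property is decidable from $X$. Enumerate the maximal such cylinders as $C_1,C_2,\dots$. They are disjoint, and by continuity they cover every state with an infinite orbit. Put $Y_i=\bigcup_{t<L}\delta^{-t}C_i$. Every state lies in at most $L$ of the sets $Y_i$. A state with an infinite orbit lies in exactly $L$ of them, because the first $L$ states of its orbit occupy different cylinders $C_i$.

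Start with the constant function $g_0=1$. At step $i$, approximate $a_i=\int_{Y_i}g_{i-1}\,d\mu$ and $\mu(C_i)$ until one of the following inequalities is verified.
\begin{itemize}
\item If $a_i>2^k\mu(C_i)-2^{-i}$, then \emph{mark} $i$ and put $g_i=0$ on $Y_i$.
\item If $a_i<2^k\mu(C_i)+2^{-i}$, then \emph{skip} $i$ and put $g_i=(1+2^{-k})g_{i-1}$ on $Y_i$.
\end{itemize}
Outside $Y_i$ put $g_i=g_{i-1}$. In either case the potential
$$\int g_i\,d\mu+2^k\sum_{\text{marked }j\le i}\mu(C_j)$$
grows by less than $\mu(C_i)+2^{-i}$, so it never exceeds $3$. Hence the marked cylinders have total measure at most $3\cdot2^{-k}$.

Let $Z_i$ be the clopen set of states that lie in $Y_j$ for $L$ skipped indices $j\le i$. Such a state lies in no other $Y_j$, so $g_i=(1+2^{-k})^L\ge2^k$ on $Z_i$. Thus $\mu(Z_i)\le3\cdot2^{-k}$. The sets $Z_i$ increase. Let $V_k$ be their union together with the marked cylinders, so $\mu(V_k)\le6\cdot2^{-k}$. If the first $L$ states of an infinite orbit avoid the marked cylinders, then its starting state lies in some $Z_i$. This proves the first claim.

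Suppose now that $\mu$-almost every orbit is infinite. Then $\bigcup_{t<L}\delta^{-t}V_k$ has measure $1$. Enumerate $V_k$ until a finite part $V'$ is found for which the clopen set $\bigcup_{t<L}\delta^{-t}V'$ has measure greater than $1-2^{-k}$. Replace $V_k$ by the union of $V'$ and the complement of this clopen set.
\end{proof}

\begin{thr}
\label{thr:every}
Let $\delta$ be an $X$-computable map and $\mu$ a computable probability.
\begin{enumerate}
\item If $\mu$-almost every orbit is infinite and $X$ computes no DNC function, then $\D(\cdot|\mu)$ is unbounded on every infinite orbit.
\item If $\mu$-almost every orbit is infinite and $X$ is c.e.\ traceable, then every infinite orbit obeys \eqref{eq:rate} with $d=4$ and with $s$ independent of the orbit.
\item If $X$ is $K$-trivial, the conclusion of part 2 holds with no further assumption.
\end{enumerate}
\end{thr}

\begin{proof}
Suppose the sets $O_k$ are uniformly effectively open and $\mu(O_k)=O(k2^{-k})$. Enumerate each $O_k$ as a disjoint union of cylinders $x$, and give each of them mass $k^{-3}2^k\mu(x)$. The total mass is finite, so the coding theorem gives
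\begin{equation}
\label{eq:test}
\D(\beta|\mu)\ge k-3\log k-O(1)\qquad\text{for }\beta\in O_k.
\end{equation}
Let $V_k$ be as in Lemma \ref{lmm:hit}. In parts 1 and 2 take it clopen, and let the $X$-computable number $g(k)$ be its description. Call a number \emph{$k$-small} if it describes a clopen set of $\mu$-measure less than $7\cdot2^{-k}$. This is a c.e.\ property.

For part 1, we have $g(k)=\varphi_k(k)$ for infinitely many $k$, since otherwise a finite change to $g$ would be DNC. Let $O_k$ be the set described by $\varphi_k(k)$ if that value is defined and $k$-small, and let it be empty otherwise. Then $O_k=V_k$ infinitely often. Every infinite orbit meets every $V_k$, so \eqref{eq:test} gives the claim.

For part 2, take a trace of $g$ with bound $k+1$. Let $O_k$ be the union of the sets described by the $k$-small members of its $k$th set. Then $V_k\subseteq O_k$, so \eqref{eq:test} holds on $V_k$. For part 3, apply the argument for \eqref{eq:test} to $V_k$ itself, relative to $X$, and use $\K\le\K^X+O(1)$. Again \eqref{eq:test} holds on $V_k$.

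To finish parts 2 and 3, take $n<m$ and put $k=m-n-\lceil\log m\rceil$. If $k\ge1$, the first $2^m$ states contain $2^n$ disjoint runs of $k2^k$ consecutive states. Each run meets $V_k$, so it contains a state of deficiency at least $m-n-4\log m-O(1)$. If $k<1$, the bound holds for large $s$ because $\D(\cdot|\mu)\ge-O(1)$.
\end{proof}

The Main Theorem follows from Theorem \ref{thr:every}, Theorem \ref{thr:trace}, and Theorems \ref{thr:dnc} and \ref{thr:triv} with $P=P_1$.

\section{Independence Postulate}
\label{sec:ip}

Levin's information between sequences \cite{Levin74} is
$$\I(\beta:\zeta)=\log\sum_{x,y}\m(x|\beta)\,\m(y|\zeta)\,2^{\K(x)+\K(y)-\K(x,y)}.$$
The Independence Postulate \cite{Levin84,Levin13} bounds $\I(\beta:\zeta)$ by $n+k+O(1)$ when $\zeta$ has an $n$-bit mathematical definition and $\beta$ has a $k$-bit physical address. It is used in \cite{Epstein22b} to explain outliers in nature. We show that, for dynamics, it does not suffice to impose this inequality on the transition map and on each state.

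We use two standard facts. First, applying a fixed algorithm to $\beta$ increases $\I(\beta:\zeta)$ by at most a constant independent of $\beta$ and $\zeta$. Second, there is a constant $C$ such that
\begin{equation}
\label{eq:cons}
\E_{\beta\sim\U}\,2^{\I(\beta:\zeta)}\le C\qquad\text{for all }\zeta.
\end{equation}
This follows from $\E_\beta\,\m(x|\beta)=O(2^{-\K(x)})$ and $\sum_x2^{-\K(x,y)}=O(2^{-\K(y)})$. An \emph{encoding} of a map is a sequence from which the universal machine computes the map.

\begin{thr}
\label{thr:ip}
There is a constant $c$ with the following property. Let $\zeta_1,\zeta_2,\dots$ be any sequences, and let $\sum_j2^{-n_j}\le1$. There are a reversible map $\delta$ with no periodic points, an encoding $\langle\delta\rangle$, and a state $\alpha$ such that, for all $j$ and $t$,
$$\I(\langle\delta\rangle:\zeta_j)\le n_j+c,\qquad\I(\delta^t\alpha:\zeta_j)\le n_j+c,\qquad\D(\delta^t\alpha)\le1.$$
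\end{thr}

\begin{proof}
Let $Z$ be the set of $\beta$ with $\sum_j2^{\I(\beta:\zeta_j)-n_j}\le8C$. By \eqref{eq:cons} and Markov's inequality, $\U(Z)\ge7/8$. So $Z\cap P_1$ has a closed subset $P$ with $\U(P)\ge1/4$. Let $Y$ be the set of cylinders disjoint from $P$. Then $P$ is effectively closed relative to $Y$, with a fixed index.

Run the proof of Theorem \ref{thr:dnc} with $\eta_0=1/4$ and $h(r)=r$. The sets to be avoided are now c.e.\ relative to $Y$, but their indices and size bounds are computed without $Y$. So the proof gives a fixed algorithm that computes a suitable $\delta$, with an orbit inside $P$, from any function $g$ that is DNC relative to $Y$.

Cut a sequence $X$ into blocks of lengths $2,3,4,\dots$, and let $g(e)$ be the number written in block $e\ge0$. For uniformly random $X$, the probability that $g(e)=\varphi_e^Y(e)$ for some $e$ is at most $\sum_e2^{-e-2}=1/2$. So some $X\in Z$ gives a function that is DNC relative to $Y$. A fixed algorithm computes an encoding of $\delta$ from this $X$, which proves the first inequality. The other two hold because the orbit lies in $Z\cap P_1$.
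\end{proof}

One may take the $\zeta_j$ to be the sequences defined in a fixed interpreted language, with $n_j$ the lengths of their self-delimiting definitions. The map and every state of the orbit then satisfy the inequality of the postulate with a constant in place of the address. Still, the deficiency never exceeds $1$.

In particular, take $\zeta_1=\ch$ and let $\lambda$ be the point mass at $\alpha$. Then $\lambda$ and $\delta$ each have finite information with $\ch$, and \eqref{eq:rate} fails with probability $1$. So the hypothesis of Theorem 4 of \cite{Epstein22b} has to be placed on the pair. There is no conflict with the postulate itself, which also applies to the map and the starting state taken together.

\section{Discussion}

The counterexamples are for the uniform measure on the Cantor space. We do not know whether the same thresholds hold for smooth maps of manifolds. The map of Theorem \ref{thr:dnc} with $P=P_1$ cannot have all its orbits dense, because a dense orbit meets the open complement of every $P_k$. We have not shown that it can be made ergodic. Finally, our results concern all infinite orbits. They leave open the exact class of oracles $X$ for which every aperiodic $X$-computable pair $(\lambda,\delta)$ has unbounded deficiency on $\lambda$-almost every orbit.

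\begin{thebibliography}{99}\small

\bibitem{AAABN} N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor. The online set cover problem. \emph{SIAM J. Comput.} 39, 2009.

\bibitem{BSV} \'A. Backhausz, B. Szegedy, and B. Vir\'ag. Ramanujan graphings and correlation decay in local algorithms. \emph{Random Structures Algorithms} 47, 2015.

\bibitem{BW} G. Barmpalias and W. Wang. Pathwise-randomness and models of second-order arithmetic. arXiv:2104.12066.

\bibitem{BP} L. Bienvenu and C. Porter. Deep $\Pi^0_1$ classes. \emph{Bull. Symb. Log.} 22, 2016.

\bibitem{Bowen} L. Bowen. The ergodic theory of free group actions: entropy and the $f$-invariant. \emph{Groups Geom. Dyn.} 4, 2010.

\bibitem{DM} A. Day and J. Miller. Cupping with random sets. \emph{Proc. Amer. Math. Soc.} 142, 2014.

\bibitem{Epstein21} S. Epstein. All sampling methods produce outliers. \emph{IEEE Trans. Inform. Theory} 67, 2021.

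\bibitem{Epstein22a} S. Epstein. The outlier theorem revisited. arXiv:2203.08733.

\bibitem{Epstein22b} S. Epstein. Outliers, dynamics, and the Independence Postulate. arXiv:2207.03955.

\bibitem{Epstein23a} S. Epstein. On the existence of anomalies, the reals case. arXiv:2303.05614.

\bibitem{Epstein23b} S. Epstein. Uniform tests and algorithmic thermodynamic entropy. arXiv:2303.05619.

\bibitem{GH} B. Gerencs\'er and V. Harangi. Mutual information decay for factors of IID. arXiv:1703.04387.

\bibitem{GM} N. Greenberg and J. Miller. Lowness for Kurtz randomness. \emph{J. Symb. Log.} 74, 2009.

\bibitem{Jockusch} C. Jockusch. Degrees of functions with no fixed points. In \emph{Logic, Methodology and Philosophy of Science VIII}, 1989.

\bibitem{Kesten} H. Kesten. Symmetric random walks on groups. \emph{Trans. Amer. Math. Soc.} 92, 1959.

\bibitem{KMS} B. Kjos-Hanssen, W. Merkle, and F. Stephan. Kolmogorov complexity and the recursion theorem. \emph{Trans. Amer. Math. Soc.} 363, 2011.

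\bibitem{KMSol} B. Kjos-Hanssen, J. Miller, and R. Solomon. Lowness notions, measure and domination. \emph{J. Lond. Math. Soc.} 85, 2012.

\bibitem{KNS} B. Kjos-Hanssen, A. Nies, and F. Stephan. Lowness for the class of Schnorr random reals. \emph{SIAM J. Comput.} 35, 2005.

\bibitem{Levin74} L. Levin. Laws of information conservation (nongrowth) and aspects of the foundation of probability theory. \emph{Probl. Inform. Transm.} 10, 1974.

\bibitem{Levin84} L. Levin. Randomness conservation inequalities; information and independence in mathematical theories. \emph{Inform. Control} 61, 1984.

\bibitem{Levin13} L. Levin. Forbidden information. \emph{J. ACM} 60, 2013.

\bibitem{Nies} A. Nies. Lowness properties and randomness. \emph{Adv. Math.} 197, 2005.

\bibitem{Owen} A. Owen. Sobol' indices and Shapley value. \emph{SIAM/ASA J. Uncertain. Quantif.} 2, 2014.

\bibitem{TZ} S. Terwijn and D. Zambella. Computational randomness and lowness. \emph{J. Symb. Log.} 66, 2001.

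\end{thebibliography}
\end{document}
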